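\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\def\eps{\varepsilon}
\def\R{\mathbb R}
\def\Sc{\mathcal S}
\def\Bc{\mathcal B}
\def\Hc{\mathcal H}
\def\Kc{\mathcal K}
\def\Ec{\mathcal E}
\def\Lc{\mathcal L}
\def\tm{\widetilde m}
\def\Cov{\operatorname{Cov}_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Time-Inconsistent MDPs with Self-Adjoint Dynamics:\\
A Variational Principle for Two Discount Factors\\ and Hardness for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
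\maketitle

\begin{abstract}
We study the computation of stationary equilibria in time-homogeneous Markov decision processes with a countable state space and non-exponential discounting. The action mixes two commuting reversible kernels whose difference is positive semidefinite. Stopping, replacement, entry--exit and speed control of lazy reversible chains have this form. For a mixture of two exponential discount functions, which includes quasi-hyperbolic discounting, and under a weighted growth condition, we prove that the entropy-regularized equilibria correspond to the critical points of an explicit energy. The policy iteration algorithm (PIA) is preconditioned gradient descent on this energy. A damped PIA therefore approaches the set of regularized equilibria however weak the discounting is, and it yields policies with arbitrarily small mean-square regret in the unregularized problem. On a finite state space it converges to one equilibrium, exponentially fast for almost every reward. If, in addition, the period is short, the finite-horizon regularized equilibria converge as the horizon grows.

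Among mixtures of exponentials, the restriction to two factors is sharp. For every mixture of three or more, including hyperbolic discounting, there is a finite stopping problem in our class for which PIA fails to converge with every constant step size, from almost every starting point. For each such mixture, finding a stationary $\eps$-equilibrium of stopping problems in our class is PPAD-hard for some constant $\eps>0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

An agent who discounts the future non-exponentially will in general want to revise tomorrow the plan that she makes today. Since Strotz \cite{Strotz}, the usual response has been to look for an equilibrium: a policy from which she does not wish to deviate for one period, given that her later selves follow it. See \cite{BKM} for the general theory. An equilibrium is defined by a fixed-point condition rather than by an optimization problem. Replacing a policy by the best response to it need not raise its value, so the classical convergence proof for policy iteration is lost.

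For Markov decision processes (MDPs), existence is now well understood. Randomized equilibria were obtained in \cite{JN} under quasi-hyperbolic discounting. Entropy regularization gave existence under general discounting on finite state spaces in \cite{BHWZ}, and on countable state spaces with unbounded rewards in \cite{CW}. Much less is known about computation. Convergence of the natural fixed-point iteration was left open in \cite[Remark 2.6]{BHWZ}. The learning algorithm of \cite{EMRT} is shown to find an equilibrium provided that it converges.

On a finite horizon, \cite{HYZ} proves convergence of the regularized policy iteration algorithm (PIA) for diffusions. The infinite-horizon results closest to ours are those of Cao and Wang \cite{CW}. They consider weighted discounting \cite{EWZ},
\begin{equation}\label{eq:weighted}
\delta(k)=\int\rho^k\,F(d\rho),
\end{equation}
and prove that PIA is a contraction when all discount factors $\rho$ are small relative to the entropy weight $\lambda$. For a given discount function this keeps $\lambda$, and hence their regret bound, away from zero. They also exhibit a two-state model, with discount factors $0.99$ and $0.01$, in which PIA is attracted to a cycle of period two. This raises the question of what can replace policy improvement when discounting is weak.

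The present paper answers this question for a class of models containing that example. We assume that the action mixes two commuting reversible kernels whose difference is positive semidefinite. All policies then have transition operators that are self-adjoint for one bilinear form. Within this class the answer depends on the number of points in the support of $F$.

Our first main result is a variational principle for $\delta(k)=\alpha\rho_1^k+(1-\alpha)\rho_2^k$ with $\rho_1,\rho_2<1$; see Theorem \ref{thm:energy}. Let $\Psi$ be the PIA map on continuation values, and let $P_v$ be the transition operator of the Gibbs policy at $v$. Under a weighted growth condition, we construct an energy $\Ec$ with
\[
\nabla\Ec(v)=(I-\rho_1P_v)(I-\rho_2P_v)(v-\Psi v).
\]
Thus regularized equilibria are critical points, and PIA takes a preconditioned gradient step of length one. The cycle in \cite{CW} is the result of too long a step. When $\alpha=1/2$, the energy is half the inner product of the Bellman residuals of the two exponential discounters.

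Our second main result, Theorem \ref{thm:pia}, is that under the same assumptions a damped PIA approaches the set of regularized equilibria from any start in the weighted space. No relation between $\rho_1$, $\rho_2$ and $\lambda$ is needed, and equilibria need not be unique. For bounded rewards, one of the first $n$ policies has root-mean-square regret at most
\[
C\big[\lambda(1+|\ln\lambda|)+(\lambda n)^{-1/2}\big]
\]
in the original problem, with $C$ independent of the number of states (Corollary \ref{cor:regret}). This can be made arbitrarily small while the discount function stays fixed.

Our third result concerns the limit of finite-horizon equilibria, which is commonly used to select an equilibrium; see, e.g., \cite{KKS}. We show that backward induction is a heavy-ball iteration \cite{Polyak} for the same energy. With finitely many states and a short period, the limit of the regularized equilibria therefore exists (Theorem \ref{thm:horizon}).

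Our fourth result shows that two discount factors is the exact boundary. If the support of $F$ has at least three points, then even for stopping a finite symmetric chain, PIA can fail for all constant step sizes, and computing a stationary $\eps$-equilibrium is PPAD-hard for a constant $\eps$ (Theorem \ref{thm:three}). Quasi-hyperbolic discounting is often used as a substitute for hyperbolic discounting. In this class of problems the two lie on opposite sides of the boundary (Corollary \ref{cor:dichotomy}).

Several earlier ideas are related. Two-exponential discounting reduces the equilibrium equation to a system of two equations \cite{EL}. In the instantaneous-gratification limit of a consumption model, \cite{HL} identifies the equilibrium value with that of an auxiliary optimizer. For stopping with nonnegative payoffs and decreasing impatience, monotone iterations produce equilibria \cite{HZ}, and \cite{ICPI} proposes a policy iteration for finite-horizon stopping of diffusions. With running costs, two exponentials can already force randomization \cite{TWZ,BCL}. Our results need no sign condition on rewards. The variational principle resembles that of potential mean field games \cite{LL}, and under exponential discounting it reduces to the view of PIA as Newton's method \cite{PB}. PPAD-hardness of stationary equilibria is known for stochastic games \cite{DGZ}; our reduction starts from the problem of \cite{DFHM}. Finally, our positive results do not contain the contraction theorem of \cite{CW}, which allows general, time-dependent transitions and rewards that depend on the evaluating state.

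Section \ref{sec:model} sets up the model and the assumptions. Section \ref{sec:energy} proves the variational principle. Section \ref{sec:pia} treats damped PIA and its regret, and Section \ref{sec:horizon} treats finite-horizon equilibria. Section \ref{sec:three} proves the negative results.

\section{Model and preliminaries}\label{sec:model}

Let $\Sc$ be a finite or countable state space and let $A=[0,1]$. We are given substochastic matrices $P_0,P_1$ on $\Sc$ and a function $\theta:\Sc\times A\to[0,1]$. The transition function is
\[
p(i,j,a)=(1-\theta(i,a))P_0(i,j)+\theta(i,a)P_1(i,j).
\]
Missing mass represents termination, after which nothing is earned. Put $B:=P_0-P_1$. The reward is $g:\Sc\times A\to\R$. The discount function is \eqref{eq:weighted}, where $F$ is a probability measure on $[0,1)$ and $0^0=1$.

A (stationary) policy $\pi$ assigns a probability measure $\pi(i)$ on $A$ to each state. Let $g^\pi(i)$ and $b^\pi(i)$ be the $\pi(i)$-averages of $g(i,\cdot)$ and $\theta(i,\cdot)$. The transition matrix is $P^\pi=P_0-b^\pi B$, where a function written in front of a matrix multiplies its rows. For a density $\varpi$ on $A$ let $\Hc(\varpi)=-\int_A\varpi\ln\varpi\,da\le0$. For $\lambda\ge0$ define
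\[
r^\pi_\lambda:=g^\pi+\lambda\Hc(\pi),\qquad
J^\pi_\lambda:=\sum_{k\ge0}\delta(k)(P^\pi)^kr^\pi_\lambda,\qquad
V^\pi_\lambda:=\sum_{k\ge0}\delta(k+1)(P^\pi)^kr^\pi_\lambda .
\]
These are the one-period reward, the pay-off and the continuation value. The entropy term is omitted when $\lambda=0$. When $\lambda>0$ we consider policies with densities whose entropy is $O(w)$, for the weight $w$ introduced below.

\begin{Definition}
The regret of $\pi$ at $i$ is the largest gain from a one-period deviation,
\[
R^\pi_\lambda(i):=\sup_{\varpi}\Big\{\int_A\Big[g(i,a)+\sum_jp(i,j,a)V_\lambda^\pi(j)\Big]\varpi(da)+\lambda\Hc(\varpi)\Big\}-J^\pi_\lambda(i).
\]
For $\lambda>0$, $\pi$ is a regularized equilibrium if $R^\pi_\lambda\equiv0$. It is an $\eps$-equilibrium of the original problem if $R_0^\pi(i)\le\eps$ for all $i$.
\end{Definition}

\subsection{Assumptions and examples}

\begin{Assumption}[Weighted growth]\label{as:growth}
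There are $w:\Sc\to[1,\infty)$ and $L\ge1$ such that $P_0w\le w+L$, $P_1w\le w+L$ and $|g(i,a)|\le Lw(i)$. The functions $g(i,\cdot)$ and $\theta(i,\cdot)$ are Lipschitz with constants $Lw(i)$ and $L$, respectively.
\end{Assumption}

\begin{Assumption}[Self-adjoint dynamics]\label{as:sym}
There is a probability measure $\mu$ on $\Sc$ with full support and $w\in\ell^2(\mu)$ such that $\mu(i)P_k(i,j)=\mu(j)P_k(j,i)$ for $k=0,1$. Moreover $P_0P_1=P_1P_0$, and $B$ is positive semidefinite on $\ell^2(\mu)$.
\end{Assumption}

\begin{Assumption}[Two discount factors]\label{as:two}
We have $\delta(k)=\alpha\rho_1^k+(1-\alpha)\rho_2^k$, where $\alpha\in(0,1]$ and $0\le\rho_2\le\rho_1<1$.
\end{Assumption}

Quasi-hyperbolic discounting is the case $\rho_2=0$.

\begin{Remark}\label{rm:examples}
Let $K$ be a $\mu$-reversible kernel, for instance a positive recurrent birth--death chain. The conditions on $P_0,P_1$ in Assumption \ref{as:sym} hold for
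\begin{itemize}
\item[(a)] speed or effort control: $P_0=I$, $P_1=K$.
\end{itemize}
Suppose that $K$ is also positive semidefinite. This holds if $K$ is lazy, meaning $K(i,i)\ge1/2$, or if $K$ is a reversible continuous-time chain observed at regular dates. Then they also hold for
\begin{itemize}
\item[(b)] stopping: $P_0=K$, $P_1=0$;
\item[(c)] replacement by a fresh draw, with $K$ stochastic: $P_0=K$, $P_1(i,j)=\mu(j)$;
\item[(d)] entry and exit: $P_0=K\otimes I_2$, $P_1=K\otimes\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.
\end{itemize}
No symmetry is required of $g$ or $\theta$.
\end{Remark}

\subsection{Basic estimates}

Let $\Bc_w$ be the space of functions with $\|v\|_w:=\sup_i|v(i)|/w(i)<\infty$, and let $\Kc(M):=\{\|v\|_w\le M\}$. This set is convex, and compact for pointwise convergence. On it, pointwise convergence is the same as convergence in $\ell^2(\mu)$. For $\lambda>0$ put
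\[
h_i(x):=\lambda\ln\int_Ae^{[g(i,a)-\theta(i,a)x]/\lambda}\,da,\qquad
Tv(i):=P_0v(i)+h_i(Bv(i)).
\]
Then $T$ is the soft Bellman operator, and $|h_i(x)|\le Lw(i)+|x|$. Let $\Gamma(v)$ be the Gibbs policy, whose density at $i$ is proportional to $e^{[g(i,a)-\theta(i,a)Bv(i)]/\lambda}$. Write
\[
P_v:=P^{\Gamma(v)},\qquad r_v:=r_\lambda^{\Gamma(v)}=Tv-P_vv,\qquad \Psi v:=V_\lambda^{\Gamma(v)}.
\]
All of these depend on $v$ only through $Bv$. The Gibbs policy is the unique best response to the continuation value $v$. Hence, as in \cite{BHWZ,CW}, $\pi$ is a regularized equilibrium if and only if $\pi=\Gamma(V^\pi_\lambda)$.

Under the Gibbs density, $-h_i'$ is the mean of $\theta$ and $\lambda h_i''$ is its variance. Thus $-1\le h_i'\le0$ and $0\le h_i''\le1/(4\lambda)$, which gives the pointwise bound
\begin{equation}\label{eq:omega}
0\le\omega(v,u):=T(v+u)-Tv-P_vu\le\min\Big\{|Bu|,\frac{(Bu)^2}{8\lambda}\Big\}.
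\end{equation}

The next lemma is a one-dimensional form of the entropy estimates in \cite{BHWZ,CW}.

\begin{Lemma}\label{lm:invariant}
Let Assumptions \ref{as:growth} and \ref{as:two} hold. There is $M_0=M_0(L,\rho_1)$ such that, for $M\ge M_0$ and $\lambda\in(0,1]$, the map $\Psi$ sends $\Kc(M)$ into itself and is continuous for pointwise convergence. With $c_M:=L+4L^2M$, every $v\in\Kc(M)$ satisfies
\begin{equation}\label{eq:entropy}
0\le-\lambda\Hc(\Gamma(v)(i))\le\lambda\ln\max_a\Gamma(v)(i,a)\le\lambda\ln(1+c_M/\lambda)\,w(i).
\end{equation}
\end{Lemma}

\begin{proof}
If the logarithm of a density on $[0,1]$ is $t$-Lipschitz, the density is at most $(\int_0^1e^{-ts}ds)^{-1}\le1+t$. Since $|Bv|\le4LMw$, this applies with $t=c_Mw(i)/\lambda$. Now \eqref{eq:entropy} follows from $\ln(1+xy)\le y\ln(1+x)$ for $x\ge0$, $y\ge1$. The same inequality gives $\lambda\ln(1+c_M/\lambda)\le\ln(1+c_M)$.

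For any $b:\Sc\to[0,1]$, the matrix $P=P_0-bB$ is substochastic and satisfies
\begin{equation}\label{eq:powers}
P^kw\le w+kL\le(1+kL)w .
\end{equation}
Hence $\|\Psi v\|_w\le(L+\ln(1+c_M))\sum_k\rho_1^{k+1}(1+kL)$, which is at most $M$ for large $M$.

If $v^n\to v$ pointwise in $\Kc(M)$, then $Bv^n\to Bv$ by dominated convergence. So $b^{\Gamma(v^n)}$ and $r_{v^n}$ converge pointwise. Dominated convergence and \eqref{eq:powers} give the convergence of each $P_{v^n}^kr_{v^n}$, by induction on $k$, and then of the series.
\end{proof}

From now on we fix $M\ge M_0$. In Sections \ref{sec:energy} and \ref{sec:pia}, the constants in our estimates depend only on $L$, $\rho_1$, $M$ and $\|w\|_\mu$, except in Lemma \ref{lm:loj} and its applications. Here $(\cdot,\cdot)_\mu$ and $\|\cdot\|_\mu$ refer to $\ell^2(\mu)$. The geometry of the problem is given by the positive semidefinite form
\[
\ip uv:=(u,Bv)_\mu,\qquad \|u\|_B:=\ip uu^{1/2}.
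\]
The kernels $P_0,P_1$ are self-adjoint contractions of $\ell^2(\mu)$. So the operator norm $\|B\|$ is at most $2$, and
\begin{equation}\label{eq:Bnorm}
\|Bu\|_\mu^2\le\|B\|\,\|u\|_B^2 .
\end{equation}

\begin{Lemma}\label{lm:sym}
Let Assumptions \ref{as:growth} and \ref{as:sym} hold, and let $P=P_0-bB$ with $b:\Sc\to[0,1]$. For $u,v\in\Bc_w$ we have $\ip u{Pv}=\ip{Pu}v$ and $\|Pu\|_B\le\|u\|_B$. If $P_1$ is positive semidefinite, then also $\|Pu\|_B^2\le\ip u{Pu}$.
\end{Lemma}

\begin{proof}
The expression $\ip u{Pv}=(u,BP_0v)_\mu-(Bu,bBv)_\mu$ is symmetric in $u$ and $v$.

For the norm bound we use the squaring argument of \cite{Lax}. If $\|u\|_B\le1$, then $\|P^ju\|_B^2=\ip u{P^{2j}u}\le\|P^{2j}u\|_B$. By \eqref{eq:powers},
\[
\|Pu\|_B^{2^k}\le\|P^{2^k}u\|_B\le\sqrt2\,(1+2^kL)\|u\|_w\|w\|_\mu .
\]
Taking roots and letting $k\to\infty$ gives $\|Pu\|_B\le1$.

If $P_1$ is positive semidefinite, so is the commuting product $BP_1$. Then $\ip u{Pu}=(u,BP_1u)_\mu+(Bu,(1-b)Bu)_\mu\ge0$. A self-adjoint operator with $0\le P\le I$ satisfies $P^2\le P$.
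\end{proof}

\section{A variational principle for regularized equilibria}\label{sec:energy}

Under Assumption \ref{as:two}, set
\[
m:=\alpha\rho_1+(1-\alpha)\rho_2,\quad \tm:=\rho_1+\rho_2-m,\quad q:=\rho_1\rho_2,\quad D(z):=(1-\rho_1z)(1-\rho_2z).
\]
On $[-1,1]$ we have $\kappa\le D\le4$, where $\kappa:=(1-\rho_1)(1-\rho_2)$. By Lemma \ref{lm:sym} and the spectral theorem, applied in the completion of $\Bc_w/\ker B$,
\begin{equation}\label{eq:D}
\ip u{D(P_v)u}\ge\kappa\|u\|_B^2,\qquad\|D(P_v)u\|_B\le4\|u\|_B .
\end{equation}
We define the \emph{energy} of $v\in\Bc_w$ by
\begin{equation}\label{eq:energy}
\Ec(v):=\frac12\|v\|_B^2-\tm\ip v{Tv}+\frac q2\|Tv\|_B^2+(\tm-m)\Theta(v),
\end{equation}
where
\[
\Theta(v):=\frac12\ip v{P_0v}+\sum_i\mu(i)\int_0^{Bv(i)}h_i(x)\,dx .
\]
By dominated convergence, $\Ec$ is continuous on $\Kc(M)$. It satisfies $|\Ec|\le C$ there, uniformly in $\lambda$.

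\begin{Theorem}\label{thm:energy}
Let Assumptions \ref{as:growth}--\ref{as:two} hold and let $\lambda\in(0,1]$.
\begin{itemize}
\item[(i)] For all $u,v\in\Bc_w$,
\[
\frac{d}{dt}\Big|_{t=0}\Ec(v+tu)=\ip{G(v)}u,\qquad\text{where }G(v):=D(P_v)(v-\Psi v).
\]
\item[(ii)] A point $v$ is critical for $\Ec$ if and only if $Bv=BV^\pi_\lambda$ for some regularized equilibrium $\pi$. In that case $\pi=\Gamma(v)$.
\item[(iii)] The energy attains its minimum over $\Kc(M)$, and every minimizer is critical.
\end{itemize}
\end{Theorem}

\begin{Remark}
If $\alpha=1/2$, then $\tm=m$ and $\Ec(v)=\frac12\ip{v-\rho_1Tv}{v-\rho_2Tv}$. Under exponential discounting this is half the squared Bellman residual, and equilibria are its zeros. With two factors an equilibrium need not make either residual vanish. It makes their inner product stationary.
\end{Remark}

\subsection{Proof of Theorem \ref{thm:energy}}

The following exact expansion will also be used in Sections \ref{sec:pia} and \ref{sec:horizon}. Put $Y(v):=\tm v-qTv$.

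\begin{Lemma}\label{lm:expansion}
For $u,v\in\Bc_w$ we have
\begin{align}
G(v)&=v-mTv-P_vY(v),\label{eq:G}\\
\Ec(v+u)-\Ec(v)&=\ip{G(v)}u-\ip{Y(v)}{\omega(v,u)}+Q(v,u).\label{eq:expansion}
\end{align}
Here, with $\overline P:=\int_0^1P_{v+tu}\,dt$ and $\widehat P:=2\int_0^1(1-t)P_{v+tu}\,dt$,
\[
Q(v,u):=\frac12\|u\|_B^2-\tm\ip u{\overline Pu}+\frac q2\|\overline Pu\|_B^2+\frac{\tm-m}2\ip u{\widehat Pu}.
\]
Moreover $|Q(v,u)|\le\frac52\|u\|_B^2$.
\end{Lemma}

\begin{proof}
Write $P=P_v$. Summing the two geometric series, which converge by \eqref{eq:powers}, gives
\[
\Psi v=\big[\alpha\rho_1(I-\rho_1P)^{-1}+(1-\alpha)\rho_2(I-\rho_2P)^{-1}\big]r_v .
\]
Hence $D(P)\Psi v=(mI-qP)(Tv-Pv)$. Subtracting this from $D(P)v=v-(m+\tm)Pv+qP^2v$ cancels the terms in $P^2$ and leaves \eqref{eq:G}.

Let $\tau:=T(v+u)-Tv$. Then $\tau=\overline Pu=Pu+\omega(v,u)$. From the definition of $\Theta$ and Fubini's theorem,
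\[
\Theta(v+u)-\Theta(v)=\int_0^1\ip u{T(v+tu)}\,dt=\ip u{Tv}+\frac12\ip u{\widehat Pu}.
\]
Expanding the other three terms of \eqref{eq:energy}, we find
\[
\Ec(v+u)-\Ec(v)=\ip{v-mTv}u-\ip{Y(v)}\tau+Q(v,u).
\]
By Lemma \ref{lm:sym}, $\ip{Y(v)}{Pu}=\ip{PY(v)}u$, and \eqref{eq:expansion} follows. Finally, $\overline P$ and $\widehat P$ have the form $P_0-bB$ with $0\le b\le1$. They are therefore contractions for $\|\cdot\|_B$, which bounds $Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:energy}]
\textbf{Part (i).} By \eqref{eq:omega}, $\omega(v,tu)/t$ tends to zero pointwise and is bounded in absolute value by $|Bu|$. So $(BY(v),\omega(v,tu))_\mu=o(t)$ by dominated convergence. Now apply \eqref{eq:expansion}.

\textbf{Part (ii).} By (i), \eqref{eq:D} and \eqref{eq:Bnorm}, $v$ is critical if and only if $Bv=B\Psi v$. In that case $\pi:=\Gamma(v)$ equals $\Gamma(\Psi v)=\Gamma(V_\lambda^\pi)$, so it is a regularized equilibrium. Conversely, suppose $Bv=BV_\lambda^\pi$ for a regularized equilibrium $\pi$. Then $\Gamma(v)=\Gamma(V^\pi_\lambda)=\pi$, and so $B\Psi v=Bv$.

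\textbf{Part (iii).} A minimizer $v$ exists by compactness. The segment from $v$ to $\Psi v$ lies in $\Kc(M)$. The derivative of $\Ec$ at $v$ along it is at most $-\kappa\|\Psi v-v\|_B^2$. Hence $\|\Psi v-v\|_B=0$.
\end{proof}

\section{Damped policy iteration and its regret analysis}\label{sec:pia}

We consider the following \emph{damped PIA}. The choice $\eta_n\equiv1$ is the algorithm of \cite{CW}.
\begin{itemize}
\item\textbf{Initialization:} Choose $v^0\in\Kc(M)$. Since $M$ may be enlarged, any $v^0\in\Bc_w$ is allowed.
\item\textbf{Step $n\ge0$:} Set $\pi^{n+1}:=\Gamma(v^n)$, evaluate $\Psi v^n=V_\lambda^{\pi^{n+1}}$, and put
\[
v^{n+1}:=(1-\eta_n)v^n+\eta_n\Psi v^n,\qquad \eta_n\in(0,1].
\]
\end{itemize}
Let $d_n:=\|\Psi v^n-v^n\|_B$. The \emph{backtracking rule} takes for $\eta_n$ the largest of $1,\frac12,\frac14,\dots$ such that
\begin{equation}\label{eq:test}
\Ec(v^{n+1})\le\Ec(v^n)-\frac\kappa4\,\eta_nd_n^2 .
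\end{equation}
Checking \eqref{eq:test} requires no further policy evaluation. This inequality takes the place of policy improvement.

\begin{Theorem}\label{thm:pia}
Let Assumptions \ref{as:growth}--\ref{as:two} hold and let $\lambda\in(0,1]$.
\begin{itemize}
\item[(i)] The backtracking rule is well defined, and under it $d_n\to0$. Every subsequence of $(\pi^n)$ has a further subsequence that converges to a regularized equilibrium, in total variation at each state.
\item[(ii)] Suppose $w\equiv1$. There is $c_*\in(0,1]$ such that every step size $\eta\le c_*\lambda$ satisfies \eqref{eq:test}. We have $\sum_nd_n^2\le C/\lambda$ under backtracking, and $\sum_nd_n^2\le C/\eta$ for a constant step $\eta\le c_*\lambda$.
\item[(iii)] Suppose that $\Sc$ is finite and $w\equiv1$. Under either rule in (ii), $\pi^n$ converges to a regularized equilibrium $\pi^*$ and $v^n\to V_\lambda^{\pi^*}$. For Lebesgue-almost every $\xi\in\R^\Sc$, in the model with reward $g(i,a)+\xi(i)$, the convergence is exponential from every starting point.
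\end{itemize}
\end{Theorem}

\begin{Corollary}\label{cor:regret}
Under the assumptions of Theorem \ref{thm:pia}, the regret in the original problem satisfies
\begin{equation}\label{eq:regret}
R_0^{\pi^{n+1}}\le C\lambda(1+|\ln\lambda|)\,w+e_n,\qquad\text{where }\|e_n\|_\mu\le\sqrt2\,d_n .
\end{equation}
If $w\equiv1$ and backtracking is used, then
\[
\min_{1\le k\le n}\|R_0^{\pi^k}\|_\mu\le C\big[\lambda(1+|\ln\lambda|)+(\lambda n)^{-1/2}\big].
\]
If, in addition, $\Sc$ is finite and $\eps\in(0,\frac12)$, then for a suitable $\lambda$ an $\eps$-equilibrium occurs within $C\eps^{-3}\ln(1/\eps)/\min_i\mu(i)$ steps.
\end{Corollary}

\subsection{The period-two example revisited}

In the example of \cite[Section 5.2]{CW}, one state is absorbing and yields zero reward and zero entropy. We treat it as termination. What remains is a single state with $P_0=1$, $P_1=0$, $\theta(a)=a$, $g(a)=-2-4a$ and $\lambda=0.01$. The discount factors $0.99$ and $0.01$ have equal weights. All our assumptions hold, and
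\[
\Ec(v)=\frac12(v-0.99\,Tv)(v-0.01\,Tv),\qquad Tv=v-2+0.01\ln\int_0^1e^{-100(v+4)a}\,da .
\]
It is shown in \cite{CW} that unit steps end up alternating between the intervals $[-51,-50]$ and $[-3.04,-3.03]$, while the unique fixed point is close to $-3.9982$. Each of these steps points downhill for $\Ec$ and overshoots. By Theorem \ref{thm:pia}(iii), the damped algorithm converges to the fixed point from every start.

\subsection{Proofs of Theorem \ref{thm:pia} and Corollary \ref{cor:regret}}

We need a form of the {\L}ojasiewicz convergence argument; see \cite{AMA} and, for iterations with momentum, \cite{OCBP}. The gradient inequality of \cite{Loj} says that if $\Ec$ is real-analytic near $x^*\in\R^d$, then $|\Ec(x)-\Ec(x^*)|^\gamma\le C|\nabla\Ec(x)|$ near $x^*$ for some $\gamma\in[\frac12,1)$. At a nondegenerate critical point it holds with $\gamma=\frac12$.

\begin{Lemma}\label{lm:loj}
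Let $\Ec$ be real-analytic on a Euclidean space, let $(x_n)$ be bounded, and put $s_n:=|x_{n+1}-x_n|$. Suppose that there are $c,C>0$ and numbers $\Lc_n$ such that, for $n\ge1$,
\[
\Lc_n-\Lc_{n+1}\ge cs_n^2,\qquad|\Lc_n-\Ec(x_n)|\le Cs_{n-1}^2,\qquad|\nabla\Ec(x_n)|\le C(s_n+s_{n-1}).
\]
Then $x_n$ converges to a critical point. If that point is nondegenerate, the convergence is exponential.
\end{Lemma}

\begin{proof}
The sequence $\Lc_n$ is bounded and nonincreasing, and we may assume that its limit is $0$. Then $s_n\to0$, and $\Ec$ and $\nabla\Ec$ vanish on the compact set of limit points. Cover this set by finitely many neighborhoods in which the gradient inequality holds. This gives $\gamma\in[\frac12,1)$ with $\Lc_n^\gamma\le C'(s_n+s_{n-1})$ for large $n$.

If some $\Lc_n$ is zero, the sequence is eventually constant. Otherwise, concavity gives, for large $n$,
\[
\Lc_n^{1-\gamma}-\Lc_{n+1}^{1-\gamma}\ge\frac{c's_n^2}{s_n+s_{n-1}}\ge\frac{c'}4(3s_n-s_{n-1}).
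\]
Summing shows that $\sum s_n<\infty$, so $x_n$ converges.

If the limit is nondegenerate, take $\gamma=\frac12$. Then $\Lc_{n+1}\le\Lc_n\le C''(\Lc_{n-1}-\Lc_{n+1})$ for large $n$. So $\Lc_n$ decays exponentially, and so does $s_n\le(\Lc_n/c)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pia}]
The iterates stay in $\Kc(M)$ by Lemma \ref{lm:invariant} and convexity. Let $v\in\Kc(M)$, $d:=\|\Psi v-v\|_B$ and $u:=\eta(\Psi v-v)$. By \eqref{eq:D}, $\ip{G(v)}u\le-\kappa\eta d^2$.

We have $|BY(v)|\le Cw$. Fix $N\ge1$. Use the quadratic bound in \eqref{eq:omega} where $w\le N$, and the linear bound elsewhere. With \eqref{eq:Bnorm} and \eqref{eq:expansion} this gives a constant $C_1\ge1$ such that
\begin{equation}\label{eq:descent}
\Ec(v+u)-\Ec(v)\le-\kappa\eta d^2+\frac{C_1N}\lambda\eta^2d^2+C_1\eta d\,\|w\mathbf 1_{\{w>N\}}\|_\mu .
\end{equation}

\textbf{Part (i).} If $d_n=0$, then $\eta_n=1$ satisfies \eqref{eq:test}. Given $\eps>0$, choose $N$ with $C_1\|w\mathbf 1_{\{w>N\}}\|_\mu\le\kappa\eps/4$. Whenever $d_n\ge\eps$, every $\eta\le\kappa\lambda/(2C_1N)$ satisfies \eqref{eq:test}. So backtracking terminates, with $\eta_n\ge\kappa\lambda/(4C_1N)$. Each such step lowers $\Ec$ by a fixed amount. Since $\Ec$ is bounded and never increases, there are finitely many such steps. Hence $d_n\to0$.

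By continuity of $\Psi$, every limit point $v$ of $(v^n)$ in the compact set $\Kc(M)$ is critical. Along the corresponding subsequence, the Gibbs densities at each state converge uniformly to those of $\Gamma(v)$. This policy is a regularized equilibrium by Theorem \ref{thm:energy}(ii).

\textbf{Part (ii).} Take $N=1$ in \eqref{eq:descent} and $c_*:=\kappa/(2C_1)$. Backtracking then gives $\eta_n\ge c_*\lambda/2$. Now sum \eqref{eq:test}.

\textbf{Part (iii).} If $Bu=0$, then $\Ec(v+u)=\Ec(v)$ by \eqref{eq:expansion}. The functions $h_i$ are real-analytic. So $\Ec$ is real-analytic on the Euclidean space $(\R^\Sc/\ker B,\ip\cdot\cdot)$, with gradient $G$. Apply Lemma \ref{lm:loj} with $\Lc_n=\Ec(v^n)$ and $s_n=\eta_nd_n$. Its hypotheses follow from \eqref{eq:test}, from $\|G(v^n)\|_B\le4d_n$, and from $\underline\eta:=\inf_n\eta_n>0$.

Thus $Bv^n$ converges, $\pi^n$ converges to a regularized equilibrium $\pi^*$, and $\Psi v^n\to v^*:=V_\lambda^{\pi^*}$. Since
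\[
\|v^{n+1}-v^*\|_\infty\le(1-\underline\eta)\|v^n-v^*\|_\infty+\|\Psi v^n-v^*\|_\infty ,
\]
also $v^n\to v^*$. All these limits are reached exponentially fast if the critical point is nondegenerate.

Adding $\xi$ to the reward leaves $P_v$ unchanged and replaces $Tv$ by $Tv+\xi$. By \eqref{eq:G}, it replaces $G(v)$ by $G(v)-(mI-qP_v)\xi$. If $\rho_1>0$, then $m-q=\alpha\rho_1(1-\rho_2)+(1-\alpha)\rho_2(1-\rho_1)>0$, so $mI-qP_v$ is invertible. The gradient is then a submersion in $(v,\xi)$. By parametric transversality, for almost every $\xi$ all critical points in $\R^\Sc/\ker B$ are nondegenerate. If $\rho_1=0$, then $\Ec(v)=\frac12\|v\|_B^2$ and this is immediate.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regret}]
Write $v=v^n$ and $\pi=\pi^{n+1}$, and put
\[
\phi_i(x):=\max_a\,[g(i,a)-\theta(i,a)x]-[g^\pi(i)-b^\pi(i)x].
\]
This function is $1$-Lipschitz, and $R_0^\pi(i)=\phi_i(BV_0^\pi(i))$. At $x=Bv(i)$ we have $h_i(x)\le g^\pi(i)-b^\pi(i)x$, because $\Hc\le0$. Therefore $\phi_i(Bv(i))\le\lambda\ln\max_a\pi(i,a)$. By \eqref{eq:entropy} this is at most $C\lambda(1+|\ln\lambda|)w(i)$.

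By \eqref{eq:entropy} and \eqref{eq:powers}, a bound of the same form holds for $|B(V_0^\pi-V_\lambda^\pi)|$. This proves \eqref{eq:regret} with $e_n:=|B(\Psi v^n-v^n)|$.

The second claim follows from Theorem \ref{thm:pia}(ii). For the last, take $\lambda=c\eps/\ln(1/\eps)$ with $c$ small, and use $e_n(i)^2\le2d_n^2/\mu(i)$.
\end{proof}

\section{Convergence of finite-horizon equilibria}\label{sec:horizon}

Suppose now that rewards and entropy are collected for finitely many periods only. The regularized equilibrium is then unique and is found by backward induction. In this section $\pi^n$ denotes its policy when $n$ periods remain. Put $\alpha_1=\alpha$, $\alpha_2=1-\alpha$ and $U_1^0=U_2^0=0$. Then
\begin{equation}\label{eq:backward}
v^n:=\sum_{k=1}^2\alpha_k\rho_kU_k^n,\qquad\pi^{n+1}=\Gamma(v^n),\qquad U_k^{n+1}:=r_{v^n}+\rho_kP_{v^n}U_k^n .
\end{equation}
There is no step size to choose here. Its role is played by the length $\Delta$ of the period.

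\begin{Theorem}\label{thm:horizon}
Let $\Sc$ be finite, and let $\mu$ be a probability measure with full support. Let $\Lambda_0,\Lambda_1$ be commuting $\mu$-reversible rate matrices, possibly with killing, such that $\Lambda_0-\Lambda_1$ is positive semidefinite on $\ell^2(\mu)$. Fix $\lambda_0>0$, $0<\gamma_1\le\gamma_2$, $\alpha\in(0,1]$, and functions $g_0,\theta$ that are Lipschitz in $a$. Consider the model
\[
P_0=I+\Delta\Lambda_0,\quad P_1=I+\Delta\Lambda_1,\quad\rho_k=1-\Delta\gamma_k,\quad g=\Delta g_0,\quad\lambda=\Delta\lambda_0 .
\]
There is $\Delta_0>0$ such that, for each $\Delta\in(0,\Delta_0]$, the policies $\pi^n$ converge as $n\to\infty$ to a stationary regularized equilibrium $\pi^*$ of the infinite-horizon problem, and $v^n\to V_\lambda^{\pi^*}$.
\end{Theorem}

\subsection{Proof of Theorem \ref{thm:horizon}}

For small $\Delta$, Assumptions \ref{as:growth}--\ref{as:two} hold with $w\equiv1$, and $P_1$ is positive semidefinite. In Steps 1--3 the constants do not depend on $n$ or $\Delta$.

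\medskip\noindent\textbf{Step 1.} We first bound the iterates. Suppose $\|U_k^n\|_\infty\le M'$ for $k=1,2$. The exponent of the Gibbs density is $[g_0-\theta(\Lambda_0-\Lambda_1)v^n]/\lambda_0$. As in Lemma \ref{lm:invariant}, we get $\|r_{v^n}\|_\infty\le C\Delta(1+\ln(1+M'))$. Hence
\[
\|U_k^{n+1}\|_\infty\le C\Delta(1+\ln(1+M'))+(1-\Delta\gamma_1)M'\le M'
\]
if $M'$ is large. By induction, $v^n=O(1)$ and $Tv^n-v^n=r_{v^n}+(P_{v^n}-I)v^n=O(\Delta)$. Since $\tm-q=O(\Delta)$, it follows that $Y(v^n)=O(\Delta)$. Thus
\begin{equation}\label{eq:small}
\|BY(v^n)\|_\infty\le C\Delta^2,\qquad\|B\|\le C\Delta,\qquad|\tm-m|\le C\Delta .
\end{equation}

\noindent\textbf{Step 2.} We identify the recursion. For $n\ge1$, \eqref{eq:backward} gives $\sum_k\alpha_kU_k^n=Tv^{n-1}$. Using $\rho_k^2=(m+\tm)\rho_k-q$, we obtain
\[
v^{n+1}=mr_{v^n}+P_{v^n}\big[(m+\tm)v^n-qTv^{n-1}\big]=mTv^n+P_{v^n}(\tm v^n-qTv^{n-1}).
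\]
Let $u_n:=v^{n+1}-v^n$ and $\tau_n:=Tv^{n+1}-Tv^n$. By \eqref{eq:G},
\begin{equation}\label{eq:heavy}
u_n=-G(v^n)+qP_{v^n}\tau_{n-1}.
\end{equation}
This is a gradient step with momentum.

\medskip\noindent\textbf{Step 3.} We show that $\Lc_n:=\Ec(v^n)+\frac q2\|\tau_{n-1}\|_B^2$ decreases. Write $u=u_n$. By \eqref{eq:heavy} and Lemma \ref{lm:sym},
\[
\ip{G(v^n)}u\le-\|u\|_B^2+\frac q2\|\tau_{n-1}\|_B^2+\frac q2\|u\|_B^2 .
\]
Insert this in \eqref{eq:expansion} and use $\tau_n=\overline Pu$. The result is
\begin{align*}
\Lc_{n+1}-\Lc_n\le{}&-\frac{1-q}2\|u\|_B^2+\Big[q\|\overline Pu\|_B^2-\frac{\rho_1+\rho_2}2\ip u{\overline Pu}\Big]\\
&+\frac{\tm-m}2\ip u{(\widehat P-\overline P)u}-\ip{Y(v^n)}{\omega(v^n,u)}.
\end{align*}
The bracket is nonpositive, by Lemma \ref{lm:sym} and $2q\le\rho_1+\rho_2$. Next, $|\ip u{(\widehat P-\overline P)u}|\le\|Bu\|_\mu^2$. By \eqref{eq:omega}, \eqref{eq:Bnorm} and \eqref{eq:small}, the second line is therefore at most
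\[
\Big(\frac{|\tm-m|}2+\frac{\|BY(v^n)\|_\infty}{8\Delta\lambda_0}\Big)\|B\|\,\|u\|_B^2\le C\Delta^2\|u\|_B^2 .
\]
Since $1-q\ge\Delta\gamma_1$, we get $\Lc_n-\Lc_{n+1}\ge\frac14\Delta\gamma_1\|u_n\|_B^2$ for small $\Delta$.

\medskip\noindent\textbf{Step 4.} Fix such a $\Delta$. We have $\|\tau_{n-1}\|_B\le\|u_{n-1}\|_B$, and so $\|G(v^n)\|_B\le\|u_n\|_B+\|u_{n-1}\|_B$ by \eqref{eq:heavy}. Lemma \ref{lm:loj} applies in $\R^\Sc/\ker B$. With Theorem \ref{thm:energy}(ii), it shows that $\pi^n$ converges to a regularized equilibrium $\pi^*$. The recursion for $U_k^n$ is a $\rho_k$-contraction with convergent coefficients. Hence $U_k^n\to(I-\rho_kP^{\pi^*})^{-1}r_\lambda^{\pi^*}$ and $v^n\to V_\lambda^{\pi^*}$.\qed

\section{Instability and hardness with three or more discount factors}\label{sec:three}

A \emph{symmetric stopping problem} has a finite state space, a subset $\Sc_0$ on which stopping is allowed, and
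\[
P_0=K,\qquad P_1=0,\qquad\theta(i,a)=a\mathbf 1_{\Sc_0}(i).
\]
Here $K$ is symmetric and positive semidefinite, with nonnegative entries and row sums less than one. The reward is affine in $a$, with $|g|\le1$. Assumptions \ref{as:growth} and \ref{as:sym} hold with $w\equiv1$, $L=2$ and $\mu$ uniform. All values are finite for every $F$, even if $\delta$ is not summable.

When $\lambda=0$, a policy matters only through its mean actions, which on $\Sc_0$ are the stopping probabilities. Let $\textsc{Stop}(F,\eps)$ be the problem of finding a stationary $\eps$-equilibrium of a symmetric stopping problem with rational data.

\begin{Theorem}\label{thm:three}
Let $F$ be a probability measure on $[0,1)$ whose support has at least three points.
\begin{itemize}
\item[(i)] There are a symmetric stopping problem and $\lambda\in(0,1]$ with the following properties. The stationary regularized equilibrium is unique. For every constant step size $\eta\in(0,1]$ and Lebesgue-almost every $v^0$, neither the values nor the policies of damped PIA converge.
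\item[(ii)] There is $\eps>0$, depending only on $F$, such that $\textup{\textsc{Stop}}(F,\eps)$ is PPAD-hard.
\end{itemize}
\end{Theorem}

This covers hyperbolic discounting $\delta(k)=1/(1+ck)$, for which $F([0,\rho])=\rho^{1/c}$.

\begin{Corollary}\label{cor:dichotomy}
For a probability measure $F$ on $[0,1)$, the following are equivalent.
\begin{itemize}
\item[(a)] The support of $F$ has at most two points.
\item[(b)] For every symmetric stopping problem, every $\lambda\in(0,1]$ and every $M>0$, there is a constant step size for which damped PIA converges whenever $\|v^0\|_\infty\le M$.
\end{itemize}
Unless every problem in PPAD is solvable in polynomial time, they are also equivalent to:
\begin{itemize}
\item[(c)] For every fixed $\eps>0$, $\textup{\textsc{Stop}}(F,\eps)$ is solvable in polynomial time.
\end{itemize}
\end{Corollary}

\subsection{Proofs of Theorem \ref{thm:three} and Corollary \ref{cor:dichotomy}}

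In the chains below, the influence of the self at $j$ on the self at $i$ is a covariance under $F$. One of its factors is symmetric in $i$ and $j$, and the other depends only on $j$. On two points, functions of $\rho$ modulo constants form a line, so the influences are symmetric up to a scalar at each state. On three points there is room to make them one-directional.

The state space consists of $\Sc_0$ and a set of \emph{hubs}. Each hub $l$ has a type $p_l\in(0,\frac45]$, a charge $c_l\in\R$, and weights $\beta_{lj}\ge0$ for $j\in\Sc_0$. Each $j\in\Sc_0$ has a threshold $t_j\in[-1,1]$. Let $f_p(\rho):=\rho p/(1-\rho p)$. For $i,j\in\Sc_0$ define
\[
y_j:=\sum_l\beta_{lj}c_lf_{p_l},\qquad\bar y_j:=\int y_j\,dF,\qquad
k_{ij}:=\sum_l\beta_{li}\beta_{lj}f_{p_l},\qquad W_{ij}:=\Cov(k_{ij},y_j).
\]
For a small $\zeta>0$, and with $\mathbf e_i$ denoting the coordinate vectors, set
\begin{equation}\label{eq:gadget}
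\begin{gathered}
K:=\sum_lp_l\varphi_l\varphi_l^\top,\qquad\varphi_l:=\mathbf e_l+\zeta\sum_{j\in\Sc_0}\beta_{lj}\mathbf e_j,\\
g(l,a):=c_l/\zeta,\qquad g(j,a):=-(1-a)\bar y_j+a\zeta^2t_j\quad(j\in\Sc_0).
\end{gathered}
\end{equation}
The matrix $K$ is symmetric, nonnegative and positive semidefinite. We normalize the rewards only at the end.

For $j\in\Sc_0$ put $z_j(v):=\zeta^{-2}(Kv(j)-\bar y_j)-t_j$. This is the scaled advantage of continuing, because
\begin{equation}\label{eq:advantage}
g(j,a)+(1-a)Kv(j)=\zeta^2\big[t_j+(1-a)z_j(v)\big].
\end{equation}

\begin{Lemma}\label{lm:gadget}
Suppose that $|c_l|$, $\sum_j\beta_{lj}$ and $\sum_l\beta_{lj}$ are all at most $C_0$. There are $\zeta_0,C>0$, depending only on $C_0$, such that the following holds for $\zeta\le\zeta_0$. The row sums of $K$ are at most $9/10$. Let $\lambda=\nu\zeta^2$ with $\nu\ge0$, and let $\pi$ be a policy, uniform at the hubs if $\nu>0$. On $\Sc_0$ put $\sigma:=1-b^\pi$ and $H:=\Hc(\pi)$, with $H:=0$ if $\nu=0$. Then
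\begin{equation}\label{eq:z}
z(V_\lambda^\pi)=\int k\,(I-\zeta^2\sigma k)^{-1}\big[\sigma(y-\bar y)+\zeta^2((1-\sigma)t+\nu H)\big]\,dF-t,
\end{equation}
where products of vectors are taken entrywise. Consequently,
\begin{equation}\label{eq:zapprox}
\|z(V_\lambda^\pi)-(W\sigma-t)\|_\infty\le C\zeta^2(1+\nu\|H\|_\infty).
\end{equation}
\end{Lemma}

\begin{proof}
The row sums of $K$ are $p_l+O(\zeta)$ at hubs and $O(\zeta)$ on $\Sc_0$.

Fix $\rho$. Let $Z:=\sum_{n\ge0}\rho^n(P^\pi)^nr_\lambda^\pi$ and $X:=\rho KZ$. Then $KV_\lambda^\pi=\int X\,dF$ and $Z=r_\lambda^\pi+(1-b^\pi)X$. At a hub,
\[
X(l)=\rho p_l\,\varphi_l^\top Z=\rho p_l\Big(\frac{c_l}\zeta+X(l)+\zeta\sum_j\beta_{lj}Z(j)\Big).
\]
Therefore $X(l)=f_{p_l}(\rho)\big(c_l/\zeta+\zeta\sum_j\beta_{lj}Z(j)\big)$.

For $i\in\Sc_0$ we have $X(i)=\zeta\sum_l\beta_{li}X(l)$. Restricted to $\Sc_0$, this gives
\[
X=y+\zeta^2kZ,\qquad Z=\sigma(X-\bar y)+\zeta^2((1-\sigma)t+\nu H).
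\]
The matrix $k(\rho)$ has uniformly bounded row sums, since $f_{p_l}\le4$. So we can solve for $Z$, and \eqref{eq:z} follows from $z(V_\lambda^\pi)=\int kZ\,dF-t$. The Neumann series gives \eqref{eq:zapprox}.
\end{proof}

\begin{Lemma}\label{lm:directed}
Let the support of $F$ have at least three points. Take a bipartite directed graph on $\Sc_0$ with total degrees at most three, and signs $s_j\in\{\pm1\}$. Then the hubs can be chosen so that
\[
W_{ij}=s_j\mathbf 1_{\{j\to i\}}\qquad\text{for all }i,j\in\Sc_0 .
\]
There is one hub for each edge, attached to its endpoints, and each vertex has two hubs attached to it alone. All types, weights and charges lie in a finite set that depends only on $F$.
\end{Lemma}

\begin{proof}
\textbf{Step 1.} The functions $f_p$ are strictly increasing, so $C(p,p'):=\Cov(f_p,f_{p'})>0$. We claim that $\chi(p):=C(p,\frac45)/C(p,\frac15)$ is strictly increasing on $(0,1)$.

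Take $p<p'$, and put $x=(0,p,p')$ and $x'=(0,\frac15,\frac45)$. Since $1+f_p=(1-\rho p)^{-1}$, a Schur complement and Andr\'eief's identity give
\begin{align*}
C(p,\tfrac15)C(p',\tfrac45)-C(p,\tfrac45)C(p',\tfrac15)
&=\det\Big[\int\frac{F(d\rho)}{(1-\rho x_i)(1-\rho x'_j)}\Big]_{i,j\le3}\\
&=\frac16\int\det\Big[\frac1{1-\varrho_ix_j}\Big]\det\Big[\frac1{1-\varrho_ix'_j}\Big]\,F^{\otimes3}(d\varrho).
\end{align*}
By Cauchy's formula, the first determinant in the last integral equals
\[
\prod_{i<j}(\varrho_j-\varrho_i)(x_j-x_i)\Big/\prod_{i,j}(1-\varrho_ix_j),
\]
and similarly for the second. The integrand is thus nonnegative, and positive when $\varrho_1,\varrho_2,\varrho_3$ are distinct. Such triples have positive measure, which proves the claim.

Let $y^{(1)}$ be a positive multiple of $f_{4/5}-\chi(\frac25)f_{1/5}$, and let $y^{(2)}$ be a positive multiple of $\chi(\frac35)f_{1/5}-f_{4/5}$. Then $\Cov(f_p,y^{(1)})$ has the sign of $p-\frac25$, and $\Cov(f_p,y^{(2)})$ has the sign of $\frac35-p$. Choose the multiples so that
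\[
\Cov(f_{3/5},y^{(1)})=\Cov(f_{2/5},y^{(2)})=1 .
\]

\textbf{Step 2.} Let $o(j)\in\{1,2\}$ be the side of the bipartition that contains $j$. We shall arrange that $y_j=s_jy^{(o(j))}$.

To each edge $j\to i$ attach a hub with charge zero and weight one at both endpoints. Its type is $\frac25$ if $o(i)=1$, and $\frac35$ if $o(i)=2$. By Step 1, this hub contributes $s_j$ to $W_{ij}$ and to $W_{jj}$. It contributes nothing to $W_{ji}$ or $W_{ii}$.

Give each vertex $j$ two hubs of its own, of types $\frac15$ and $\frac45$. The covariances of $f_{1/5}$ and $f_{4/5}$ with $y^{(o(j))}$ are nonzero and have opposite signs. So there are positive weights $\beta,\beta'$ with
\[
\beta^2\Cov(f_{1/5},y^{(o(j))})+\beta'^2\Cov(f_{4/5},y^{(o(j))})=-\operatorname{outdeg}(j).
\]
This makes $W_{jj}=0$. Since $y^{(o(j))}$ is a linear combination of $f_{1/5}$ and $f_{4/5}$, the two charges can be chosen to give $y_j=s_jy^{(o(j))}$. These choices depend only on $o(j)$, $s_j$ and $\operatorname{outdeg}(j)$.
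\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
\textbf{Part (i).} Apply Lemma \ref{lm:directed} to a directed cycle of length four with exactly one negative sign. The characteristic polynomial of $W$ is $x^4+1$. Take $t=\frac12W\mathbf 1$ and $\nu=1/24$.

Let $\ell(x)$ be the mean of the density proportional to $e^{xa}$ on $[0,1]$. This function is analytic and strictly increasing, with $\ell(0)=\frac12$ and $\ell'(0)=\frac1{12}$. The policy $\Gamma(v)$ is uniform at the hubs. By \eqref{eq:advantage}, it depends only on $z=z(v)$, with $\sigma_j=\ell(24z_j)$ and $|H_j|\le\ln(1+24|z_j|)$.

Formula \eqref{eq:z} therefore gives $z(\Psi v)=\Phi_\zeta(z(v))$ for a map $\Phi_\zeta:\R^4\to\R^4$. This map is analytic in $z$, and jointly smooth in $(\zeta,z)$ for $\zeta$ near zero. Moreover,
\[
\Phi_0(z)=W\big(\ell(24z)-\tfrac12\mathbf 1\big),\qquad\|\Phi_\zeta(z)-\Phi_0(z)\|_\infty\le C\zeta^2(1+\|z\|_\infty).
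\]
The regularized equilibria correspond one-to-one to the fixed points of $\Phi_\zeta$.

At a fixed point of $\Phi_0$, going once around the cycle expresses $z_1$ as a decreasing function of itself that vanishes at zero. So $0$ is the only fixed point. The derivative there is $2W$, with eigenvalues $\pm\sqrt2\pm\mathrm i\sqrt2$. The fixed points of $\Phi_\zeta$ are bounded uniformly for small $\zeta$, and so they tend to $0$ as $\zeta\to0$. By the implicit function theorem, $\Phi_\zeta$ has exactly one fixed point $z^*$ for small $\zeta$. By continuity, its derivative at $z^*$ has no real eigenvalue, and has an eigenvalue with real part greater than one. Fix such a $\zeta$.

Since $z(\cdot)$ is affine, damped PIA induces the iteration of $\Phi^\eta:=(1-\eta)\mathrm{id}+\eta\Phi_\zeta$. For every $\eta\in(0,1]$, the derivative of $\Phi^\eta$ at $z^*$ is invertible and has an eigenvalue of modulus greater than one. We now argue as in \cite{LSJR}. By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, the points whose forward orbits remain in a small neighborhood of $z^*$ lie on a $C^1$ manifold of dimension less than four. The Jacobian determinant of $\Phi^\eta$ is analytic and not identically zero. So it is nonzero almost everywhere, and preimages of null sets are null. A convergent orbit must tend to $z^*$. Hence the points with convergent orbits form a null set.

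The map $v\mapsto z(v)$ is onto, because every vertex has a hub of its own. So $z(v^n)$ fails to converge for almost every $v^0$. The orbits of $\Phi^\eta$ are bounded and $\ell$ is strictly increasing, so the policies do not converge either. Finally, divide $g$, $\lambda$ and $v$ by a common constant to obtain $|g|\le1$.

\medskip\noindent\textbf{Part (ii).} An instance of \textsc{Pure-Circuit} is a set of nodes, each the output of exactly one gate. The nodes of a gate are distinct. The task is to assign values in $\{0,1,\bot\}$ to the nodes, subject to the following rules.
\begin{itemize}
\item COPY: if the input is $0$ or $1$, the output equals it.
\item NOR: the output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
\item PURIFY: at least one of the two outputs is $0$ or $1$. If the input is $0$ or $1$, both outputs equal it.
\end{itemize}
By \cite[Corollary 2.3]{DFHM}, this problem is PPAD-hard even if each node is the input of exactly one gate, and the graph of edges from inputs to outputs is bipartite with total degrees at most three.

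Apply Lemma \ref{lm:directed} to this graph. Take $s_j=-1$ if $j$ is the input of a NOR gate, and $s_j=1$ otherwise. Use the threshold $\frac12$ at the output of COPY, $-\frac12$ at the output of NOR, and $\frac13$ and $\frac23$ at the two outputs of PURIFY. For a gate with input $j$, or inputs $j,j'$, the entries of $z^\circ:=W\sigma-t$ at its outputs are respectively
\begin{equation}\label{eq:gates}
\sigma_j-\tfrac12;\qquad\tfrac12-\sigma_j-\sigma_{j'};\qquad\sigma_j-\tfrac13\ \text{ and }\ \sigma_j-\tfrac23 .
\end{equation}
Replace the weights and charges by nearby rationals, and take a small rational $\zeta$. By Lemma \ref{lm:gadget} with $\nu=0$, we can ensure that $z:=z(V_0^\pi)$ satisfies $\|z-z^\circ\|_\infty\le\frac1{15}$ for every policy. The degrees are bounded and only finitely many constants occur, so one choice works for all circuits.

Suppose that $\pi$ has regret at most $\zeta^2/100$ at every state. By \eqref{eq:advantage}, its regret at $i\in\Sc_0$ is $\zeta^2(z_i^+-\sigma_iz_i)$. If $z_i^\circ\ge\frac16$, then $z_i\ge\frac1{10}$, and so $\sigma_i\ge\frac9{10}$. Likewise, $z_i^\circ\le-\frac16$ implies $\sigma_i\le\frac1{10}$.

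Assign to $i$ the value $1$ if $\sigma_i\ge\frac9{10}$, the value $0$ if $\sigma_i\le\frac1{10}$, and $\bot$ otherwise. Whenever a rule prescribes an output, the corresponding quantity in \eqref{eq:gates} has the right sign and absolute value at least $\frac13-\frac1{10}>\frac16$. For every $\sigma_j$, one of the two PURIFY quantities has absolute value at least $\frac16$. So the assignment solves the circuit.

It remains to make the rewards rational. Since the row sums of $K$ are at most $9/10$, changing rewards by at most $\eps'$ changes regrets by at most $20\eps'$. Round the finitely many constants $\bar y_j$ in \eqref{eq:gadget} to within $\zeta^2/4000$. Then every $\zeta^2/200$-equilibrium of the rounded problem solves the circuit. Dividing the rewards by a constant that depends only on $F$ completes the reduction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dichotomy}]
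Theorem \ref{thm:pia}(iii) shows that (a) implies (b). Theorem \ref{thm:three} shows that (b) implies (a), and that (c) implies (a) under the complexity assumption.

Assume (a), and fix $\eps$. Changing $\delta$ to $\delta'$ changes regrets by at most $2\sum_k|\delta(k)-\delta'(k)|$. So we may take $\alpha,\rho_1,\rho_2$ rational. Let $N=|\Sc|$. Fix a rational $\lambda$ for which the first term in \eqref{eq:regret} is at most $\eps/4$, and a rational step $\eta\le c_*\lambda$. By \eqref{eq:regret}, which holds at every point of $\Kc(M)$, the policy $\pi^{n+1}$ is an $\eps/2$-equilibrium as soon as $d_n^2\le\eps^2/(32N)$. Until then, each exact step lowers the energy by at least $c/N$, with $c$ independent of the instance.

By Theorem \ref{thm:energy}(i), $\Ec$ is Lipschitz on $\Kc(M)$ in the supremum norm, uniformly in the instance. It therefore suffices to compute each iterate to within $c'/N$ and truncate it to $[-M,M]$. An $\eps/2$-equilibrium then occurs within $O(N)$ steps. Each step evaluates elementary functions to inverse-polynomial accuracy and solves two uniformly well-conditioned linear systems. The regret is Lipschitz in the mean actions, and can be computed exactly once they are rounded. We output the first rounded policy with regret at most $\eps$.
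\end{proof}

\begin{Remark}
Assumption \ref{as:sym} cannot simply be dropped from Theorem \ref{thm:pia}. In \eqref{eq:gadget}, replace $\varphi_l^\top$ by $(\varphi_l')^\top$, built from other weights $\beta'_{lj}$. Lemma \ref{lm:gadget} holds with the same proof, now with $k_{ij}=\sum_l\beta_{li}\beta'_{lj}f_{p_l}$. Give all hubs type $\frac12$. For an edge $j\to i$, use an uncharged hub whose only nonzero weights are $\beta_{li}=\beta'_{lj}=1$. For a vertex $j$, use a hub whose only nonzero weight is $\beta_{lj}=1$, with charge $s_j/\operatorname{Var}_F(f_{1/2})$. Then $W_{ij}=s_j\mathbf 1_{\{j\to i\}}$ whenever $F$ is not a point mass. So for non-reversible stopping problems, the divergence in Theorem \ref{thm:three}(i) already occurs with two discount factors.
\end{Remark}

\end{document}
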